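# A KŌMURA THEOREM FOR SEMIGROUPS THAT ARE NONEXPANSIVE UP TO A CHANGE OF TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Kōmura's theorem, every nonexpansive semigroup on a closed convex subset of a Hilbert space is generated by a maximal monotone operator. The flow of a pseudomonotone operator is in general nonexpansive only after a change of time that depends on the pair of orbits. We construct a generator for every jointly continuous semigroup with this weaker property, without assuming differentiability. The generator is quasimonotone and densely defined, it has single-valued normalized resolvents, and its zeros are the common fixed points. Resolvent iterates recover every orbit of zero quadratic variation. In finite dimension $d$, every orbit is locally rectifiable outside at most $d$ times, the generator determines the orbits, and the fixed point problem is a chain of at most $d$ nested variational inequalities. In infinite dimensions, we exhibit a continuum of semigroups with the same generator and different orbits, all of finite quadratic variation.

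**Keywords.** Fixed point; Generator; Nonexpansive semigroup; Pseudomonotone operator; Variational inequality.

**2020 Mathematics Subject Classification.** 47H20, 47H05, 47H10, 47J20.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $B:C\to H$, we write $VI(C,B)$ for the set of all $x^*\in C$ with
$$\langle Bx^*,x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$
For set-valued $B$, some element of $Bx^*$ is required to satisfy (1.1).

By a *semigroup* on $C$ we mean a family $\Gamma=\{S(t):t\ge0\}$ of self-maps of $C$ such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and $(t,x)\mapsto S(t)x$ is jointly continuous. Its fixed point problem asks for an element of
$$F=\mathrm{Fix}(\Gamma)=\{x\in C:S(t)x=x\ \text{ for all }t\ge0\}.\tag{1.2}$$

Recently, Bnouhachem [2] studied common solutions of (1.1), with $B$ pseudomonotone, and (1.2), with $\Gamma$ nonexpansive. In the monotone world, these two problems are of the same kind. By the theorem of Kōmura [14, 15], completed by Crandall and Pazy [9], every nonexpansive semigroup on $C$ is generated by a unique maximal monotone operator $A_0$ whose domain is dense in $C$. The orbits starting in that domain are Lipschitz and solve $\dot x\in-A_0x$. Moreover, $F=A_0^{-1}(0)$ and
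$$S(t)x=\lim_{n\to\infty}\Big(I+\frac tnA_0\Big)^{-n}x.$$
See [5, 20], and [8, 21] for Banach spaces. The deep part of this theorem is that the operator is obtained from a metric inequality alone.

The pairing in [2] raises the question of what remains of this theorem on the pseudomonotone side. Multiplying $B$ by a positive function preserves pseudomonotonicity and changes only the speed along orbits. The appropriate metric inequality must therefore ignore the clock. A *time change* is a continuous nondecreasing map of $[0,\infty)$ onto itself.

**Definition 1.1.** A semigroup $\Gamma$ is *orbitally nonexpansive* if, for all $x,y\in C$ and $\varepsilon>0$, there are time changes $\sigma,\tau$ such that
$$\|S(\sigma(r))x-S(\tau(r))y\|\le\|x-y\|+\varepsilon\qquad\forall r\ge0.\tag{1.3}$$

This class contains all nonexpansive semigroups and the flows of all Lipschitz pseudomonotone operators on $H$ (Example 5.1). Comparing orbits after a change of time is the classical idea of Zhukovsky stability, used for smooth vector fields by Borg [3], Hartman and Olech [12], and Manchester and Slotine [18]. Those works, like the dynamical systems for pseudomonotone problems in [4], start from a given operator.

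We go in the opposite direction. The usual proof of Kōmura's theorem is unavailable, since $S(t)$ is merely continuous and $I-S(t)$ need not be monotone. We prove the following for an arbitrary orbitally nonexpansive semigroup.

1. In every Hilbert space, it has a densely defined quasimonotone generator with single-valued normalized resolvents. The zeros of the generator are the points of $F$. In particular, $F\ne\emptyset$ when $C$ is bounded, which extends Browder's theorem [6] for semigroups in Hilbert spaces (Theorem 3.1 and Corollary 3.1).
2. The resolvent iterates recover every orbit of zero quadratic variation, with an explicit error bound (Lemma 4.1 and Theorem 4.1).
3. If $\dim C=d<\infty$, every orbit is locally rectifiable outside at most $d$ times and solves a differential inclusion until it reaches $F$. The generator determines the orbits, and $F$ is the solution set of at most $d$ nested variational inequalities. If $H=\mathbb R^d$ as well, the generator is given almost everywhere outside $F$ by a single-valued pseudomonotone field (Theorem 4.2).
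4. In infinite dimensions, all nonconstant orbits may be nonrectifiable, and different semigroups may have the same generator. Zero quadratic variation cannot be weakened to finite quadratic variation (Example 5.3).

To our knowledge, no generator has previously been constructed without a common clock. Theorem 3.1 plays the role of Minty's theorem [19], and Lemma 4.1 that of Kobayashi's estimate [13]. The closest rectifiability results concern self-contracted curves and descent curves of quasiconvex families [10, 17]. They do not apply here, because our orbits may be periodic.

## 2. PRELIMINARIES

An *operator on* $C$ is a set $A\subset C\times H$, and $Ap=\{v:(p,v)\in A\}$. For $p\in C$ and $v\in H$, put
$$\Pi(p,v)=\{w\in C:\langle v,w-p\rangle>0\}.$$
This set is relatively open in $C$. The operator $A$ is

- *quasimonotone* if there are no $(p,u),(q,v)\in A$ with $q\in\Pi(p,u)$ and $p\in\Pi(q,v)$;
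- *pseudomonotone* if $\langle u,q-p\rangle\ge0$ implies $\langle v,q-p\rangle\ge0$ for all $(p,u),(q,v)\in A$.

A point $z\in C$ is a *Minty solution* of $A$ if $z\notin\Pi(p,v)$ for all $(p,v)\in A$. We say that $A$ has *property* (Q) if it is quasimonotone and each of its zeros is a Minty solution.

Pseudomonotone operators have property (Q). For a continuous $B:H\to H$, the two notions coincide: if $Bx\neq0$ and $\langle Bx,y-x\rangle\ge0$, apply quasimonotonicity to $x$ and $y+\varepsilon Bx$, and let $\varepsilon\to0$.

Expanding squares shows that, for $z,q\in C$ and $x\in H$,
$$z\ne q\ \text{ and }\ \|z-x\|\le\|q-x\|\quad\Longrightarrow\quad z\in\Pi(q,x-q).\tag{2.1}$$
We use Schauder's fixed point theorem and Mazur's theorem that the closed convex hull of a compact set is compact. By convention, $\mathrm{dist}(x,\emptyset)=\infty$.

In Sections 2–4, $\Gamma$ is orbitally nonexpansive. An *arc* is the restriction of an orbit to a compact interval. A curve $y$ *approaches* $p$ if $\|y(\cdot)-p\|$ is nonincreasing. Since $\|y(s)-p\|^2-\|y(t)-p\|^2$ is affine in $p$, the points approached by a given curve form a closed convex set.

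**Lemma 2.1.** *If the orbit of $p$ stays within distance $\eta$ of $p$, then $\|S(t)x-p\|\le\|x-p\|+\eta$ for all $x\in C$ and $t\ge0$. In particular, every arc approaches every point of $F$. The set $F$ is closed and convex.*

*Proof.* The inequality follows from (1.3) with $y=p$, because $\sigma$ is onto. Continuity makes $F$ closed. If $z$ lies on a segment joining two points of $F$, its orbit approaches both endpoints. It therefore approaches $z$, and so it is constant. □

The next lemma replaces the monotonicity of $I-S(t)$.

**Lemma 2.2.** *Let $x:[0,a]\to C$ and $y:[0,b]\to C$ be arcs. If*
$$\|x(a)-y(t)\|>\|x(0)-y(t)\|\qquad\forall t\in[0,b],$$
*then $\|x(s)-y(b)\|\le\|x(s)-y(0)\|$ for some $s\in[0,a]$.*

*Proof.* Suppose not. Let $\mu$ be the minimum of $\|x(s)-y(t)\|$ on $[0,a]\times[0,b]$, attained at $(s_0,t_0)$. On the sides $s=a$ and $t=b$, this function is larger than $\mu$. By compactness, it is larger than $\mu+\varepsilon$ there for some $\varepsilon>0$. Apply (1.3) to $x(s_0)$ and $y(t_0)$. The path $(s_0+\sigma(r),t_0+\tau(r))$ meets one of these two sides at a point where the function is at most $\mu+\varepsilon$, a contradiction. □

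The following fact is standard for Fejér monotone curves.

**Lemma 2.3.** *A curve $y$ starting at $y_0$ that approaches every point of a closed ball with center $q$ and radius $\varrho>0$ has length at most $\|y_0-q\|^2/(2\varrho)$.*

*Proof.* For $s<t$ with $y(s)\ne y(t)$, use the point $q+\varrho e$, where $e$ is the unit vector along $y(s)-y(t)$. This gives $2\varrho\|y(s)-y(t)\|\le\|y(s)-q\|^2-\|y(t)-q\|^2$. Sum over a partition. □

## 3. THE GENERATOR, THE RESOLVENT METHOD AND THEIR PROPERTIES

**Definition 3.1.** The *generator* $A$ of $\Gamma$ consists of the pairs $(p,0)$ with $p\in F$, and of the pairs $(p,v)$ with $p\in C$ and $v\ne0$ such that

(G1) every arc contained in $\Pi(p,v)$ approaches $p$;

(G2) $\Pi(p,v)\cap F=\emptyset$.

Each set $Ap$ is invariant under multiplication by positive scalars. If $\Gamma$ is nonexpansive with classical generator $A_0$, then $A_0\subset A$. This follows from the inequality
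$$\tfrac12\|y(b)-p\|^2-\tfrac12\|y(a)-p\|^2\le\int_a^b\langle v,p-y(t)\rangle\,dt,\qquad(p,v)\in A_0,$$
which holds along orbits [5]. Definition 3.1 retains only the sign information in this inequality, which defines Bénilan's integral solutions.

**Lemma 3.1.** *The generator has property* (Q)*, and the set $\{(p,g)\in A:\|g\|=1\}$ is closed.*

*Proof.* The zeros of $A$ are Minty solutions by (G2). Suppose that $(p,u),(q,v)\in A$ violate quasimonotonicity. Then the midpoint $z$ of $p$ and $q$ lies in $\Pi(p,u)\cap\Pi(q,v)$. For a short time, the orbit of $z$ approaches both $p$ and $q$, and hence approaches $z$. Thus $z\in F$, contrary to (G2).

Let $(p_n,g_n)\in A$ with $\|g_n\|=1$ converge to $(p,g)$. Every compact subset of $\Pi(p,g)$ lies in $\Pi(p_n,g_n)$ for large $n$. Hence (G1) and (G2) pass to the limit. □

The generator contains the negatives of all nonzero velocities, however the orbits are parametrized.

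**Lemma 3.2.** *Let $p\in C$ and $t_n,\lambda_n>0$. If $\max_{t\le t_n}\|S(t)p-p\|\to0$ and $\lambda_n(p-S(t_n)p)\to v\ne0$, then $v\in Ap$.*

*Proof.* We have
$$\lambda_n\big(\|S(t_n)p-w\|^2-\|p-w\|^2\big)\ge2\big\langle\lambda_n(p-S(t_n)p),\,w-p\big\rangle.$$
For large $n$, the right side is positive on any given compact subset of $\Pi(p,v)$. By Lemma 2.1, no point of $\Pi(p,v)$ is fixed.

If $y:[0,b]\to\Pi(p,v)$ is an arc, Lemma 2.2 gives $s_n\le t_n$ with $\|S(s_n)p-y(b)\|\le\|S(s_n)p-y(0)\|$. In the limit, $\|p-y(b)\|\le\|p-y(0)\|$. The same applies to all subarcs, which proves (G1). □

There may be no velocities at all, as Example 5.3 shows. The following theorem produces enough elements of $A$ in every case.

**Theorem 3.1.** *Let $x\in H$ and $\delta>0$, with $\delta\ge\mathrm{dist}(x,C)$. There is exactly one point $p=J_\delta x$ of $C$ such that*
$$x-p\in Ap,\qquad\|x-p\|=\min\{\delta,\mathrm{dist}(x,F)\}.\tag{3.1}$$
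*If $\mathrm{dist}(x,F)\le\delta$, then $J_\delta x=P_Fx$.*

*Proof.* Two distinct solutions of (3.1) would violate quasimonotonicity, by (2.1). If $\mathrm{dist}(x,F)\le\delta$, then $P_Fx$ is a solution, by Lemma 2.1 and the characterization of the projection. We may therefore assume that the nonempty set
$$D=\{w\in C:\|w-x\|\le\delta\}$$
does not meet $F$.

*Step 1: approximate solutions.* Consider pairs $(M,\eta)$, where $M\subset C$ is a compact convex set that meets $D$, and $\eta>0$. Order them by increasing $M$ and decreasing $\eta$. By Mazur's theorem, they form a directed set, and every compact subset of $C$ eventually lies in $M$.

Given $(M,\eta)$, joint continuity provides $h>0$ such that $\|S(t)w-w\|\le\eta$ for $w\in M$ and $t\le h$. By Schauder's theorem, there is $p=p_{M,\eta}\in M\cap D$ with
$$p=P_{M\cap D}\,S(h)p.$$
Put $u=S(h)p-p$ and $W=M\cap\big(D\cup\Pi(p,x-p)\big)$. If $w\in W$, then $p+\theta(w-p)\in M\cap D$ for small $\theta>0$. Hence $\langle u,w-p\rangle\le0$, and
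$$\|S(h)p-w\|^2\ge\|p-w\|^2+\|u\|^2\qquad\forall w\in W.\tag{3.2}$$

We claim that every arc $y:[0,b]\to W$ satisfies
$$\|y(b)-p\|\le\|y(0)-p\|+2\eta.\tag{3.3}$$
If $u=0$, the orbit of $p$ is periodic and stays within $\eta$ of $p$, so Lemma 2.1 applies. If $u\ne0$, then (3.2) and Lemma 2.2 give $s\le h$ with $\|S(s)p-y(b)\|\le\|S(s)p-y(0)\|$. Since $\|S(s)p-p\|\le\eta$, the claim follows.

*Step 2: the limit.* Pass to a subnet along which $p_{M,\eta}$ converges weakly to some $\bar p\in D$. Fix an arc $y:[0,b]\to D$. It eventually lies in $W$, so (3.3) gives
$$\limsup\big(\|y(b)-p_{M,\eta}\|^2-\|y(0)-p_{M,\eta}\|^2\big)\le0.$$
The expression in parentheses is a continuous affine function of $p_{M,\eta}$. Therefore every arc in $D$ approaches $\bar p$.

If $\|\bar p-x\|<\delta$, a short initial arc of the orbit of $\bar p$ lies in $D$ and is thus constant. This gives $\bar p\in F$, which is excluded. Hence $\|\bar p-x\|=\delta$. Since $\|p_{M,\eta}-x\|\le\delta$, the subnet converges strongly.

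*Step 3: $x-\bar p\in A\bar p$.* By strong convergence, every compact subset of $\Pi(\bar p,x-\bar p)$ eventually lies in $W$. Thus (3.3) yields (G1).

Suppose that $z\in F\cap\Pi(\bar p,x-\bar p)$. Eventually $z\in W$, and then (3.2) and Lemma 2.1 force $u=0$. Consequently, $\|S(t)p_{M,\eta}-p_{M,\eta}\|\le\eta$ for all $t\geq0$. In the limit, $\bar p\in F$, which is again excluded. This proves (G2). □

**Corollary 3.1.**

(i) *The domain of $A$ is dense in $C$, and $F$ is both the set of zeros and the set of Minty solutions of $A$.*

(ii) *$A$ is maximal among the operators on $C$ with property* (Q)*.*

(iii) *For $q\in C$ and $w\ne0$, we have $w\in Aq$ if and only if $J_{\|w\|}(q+w)=q$.*

(iv) *If $C$ is bounded, then $F\ne\emptyset$.*

*Proof.* (i) For $x\in C$, the point $p=J_\delta x$ lies in the domain of $A$, within $\delta$ of $x$. If $x\notin F$, then $p\ne x$ and $x\in\Pi(p,x-p)$, so $x$ is not a Minty solution.

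(ii) and (iii). Let $A'\supset A$ have property (Q), and let $(q,w)\in A'$. If $w=0$, then $q\in F$ by (i). Otherwise, put $x=q+w$ and $p=J_{\|w\|}x$, and suppose that $p\ne q$. By (2.1), $p\in\Pi(q,w)$. Hence $p$ is not a zero of $A'$, so $p\notin F$ and $\|x-p\|=\|w\|$. Now (2.1) also gives $q\in\Pi(p,x-p)$, contradicting quasimonotonicity. Thus $p=q$ and $w\in Aq$. Taking $A'=A$ proves the forward implication in (iii), and the converse is part of (3.1).

(iv) If $F=\emptyset$, apply (3.1) with $x\in C$ and $\delta>\mathrm{diam}\,C$ to obtain a contradiction. □

The resolvent defines an implicit method whose steps have a prescribed length. For minimization problems, such steps are known as the ball oracle [7] or the ball-proximal point method [11].

**Algorithm 3.1.**

*Step 0.* Choose $\delta>0$ and $x_0\in C$, and set $k=0$.

*Step 1.* Compute $x_{k+1}=J_\delta x_k$. Replace $k$ by $k+1$ and repeat.

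**Remark 3.1.** By (G2), $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\|x_{k+1}-x_k\|^2$ for $z\in F$. If $F\ne\emptyset$, the iterates therefore reach $F$ after at most $1+\mathrm{dist}(x_0,F)^2/\delta^2$ steps, and then stay constant.

## 4. CONVERGENCE ANALYSIS

We now show that Algorithm 3.1 recovers the orbits as $\delta\to0$. We say that the algorithm *follows* an arc $y:[a,b]\to C$ *with error* $\omega$ if, for every $x_0\in C$, there are $N\ge0$ and $a=t_0\le t_1\le\dots\le t_{N+1}=b$ such that
$$\|y(t)-x_k\|\le\|y(a)-x_0\|+\omega\qquad\text{for }t\in[t_k,t_{k+1}],\ 0\le k\le N.\tag{4.1}$$

Two properties are immediate. First, every arc is followed with error equal to its diameter, by taking $N=0$. Second, errors on consecutive arcs add up, because the algorithm can be restarted at $x_N$.

Define
$$V_\delta(y)=\sup\sum_j\big(2\delta\|y(s_{j+1})-y(s_j)\|-\delta^2\big)_+,$$
where the supremum is over all partitions of $[a,b]$. Up to the factor $2\delta$, this is a truncated variation [16].

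**Lemma 4.1.** *Algorithm 3.1 follows every arc $y$ with error $\sqrt{V_\delta(y)}+\delta$. If $y$ has length $L$, this error is at most $\sqrt{2\delta L}+\delta$.*

*Proof.* We construct times $a=s_0\le s_1\le\cdots$ and put $e_k=\|y(s_k)-x_k\|$. Given $s_k$, let
$$u_k=x_k-x_{k+1}\in Ax_{k+1},\qquad\Pi_k=\Pi(x_{k+1},u_k).$$
If $x_{k+1}\in F$ or $y([s_k,b])\subset\Pi_k$, set $s_{k+1}=b$ and stop. Otherwise $\|u_k\|=\delta$, and we let $s_{k+1}$ be the first time in $[s_k,b]$ at which $y$ is outside $\Pi_k$. In all cases, Lemma 2.1 or (G1) gives
$$\|y(t)-x_{k+1}\|\le\|y(s_k)-x_{k+1}\|\le e_k+\delta\qquad\forall t\in[s_k,s_{k+1}].\tag{4.2}$$

If we have not stopped, then $\langle u_k,y(s_{k+1})-x_{k+1}\rangle\le0$, and hence
$$\begin{aligned}e_{k+1}^2&\le\|y(s_k)-x_{k+1}\|^2=e_k^2+2\langle u_k,y(s_k)-x_{k+1}\rangle-\delta^2\\&\le e_k^2+2\delta\|y(s_k)-y(s_{k+1})\|-\delta^2.\end{aligned}\tag{4.3}$$
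If the construction never stopped, $s_k$ would converge, and (4.3) would give $e_k^2\to-\infty$. So it stops after finitely many steps.

Until then, $e_k^2\le e_0^2+V_\delta(y)$ by (4.3). Together with (4.2), this proves (4.1) with $t_0=a$ and $t_{k+1}=s_k$. Finally, $V_\delta(y)\le2\delta L$. □

An arc has *zero quadratic variation* if $\sum_j\|y(s_{j+1})-y(s_j)\|^2\to0$ as the mesh of the partition tends to zero. This holds for rectifiable arcs and, more generally, for arcs of finite $p$-variation with $p<2$.

Call $x\in C$ *tame* if, for every $T>0$, there is a finite set $Z\subset[0,T]$ such that the orbit of $x$ has zero quadratic variation on every compact interval in $[0,T]\setminus Z$. For a nonexpansive semigroup, tame points are dense by Kōmura's theorem.

**Theorem 4.1.** *Let $x$ be a limit of tame points, and let $T,\omega>0$. For all sufficiently small $\delta$, Algorithm 3.1 follows the orbit of $x$ on $[0,T]$ with error $\omega$. In particular, there are $0=t_0\le\dots\le t_{N+1}=T$ such that*
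$$\|S(t)x-J_\delta^kx\|\le\omega\qquad\text{for }t\in[t_k,t_{k+1}],\ 0\le k\le N.$$

*Proof.* Let $y:[a,b]\to C$ have zero quadratic variation. We have $(2\delta\ell-\delta^2)_+\le\min\{\ell^2,2\delta\ell\}$ for $\ell\ge0$. In any partition, the intervals of length at most $h$ thus contribute an amount that tends to zero with $h$, uniformly in $\delta$. The others contribute at most $2\delta\,\mathrm{diam}(y)(b-a)/h$. Hence $V_\delta(y)\to0$ as $\delta\to0$.

If $x$ is tame, surround the points of $Z$ by intervals on which the orbit has total diameter at most $\omega/2$. Apply Lemma 4.1 on the finitely many remaining intervals, and add the errors.

In general, choose a tame $x'$ with $\|x-x'\|\le\omega/4$. Take $\sigma,\tau$ as in (1.3) for the pair $x,x'$ and $\varepsilon=\omega/4$, and choose $R$ with $\sigma(R)=T$. For small $\delta$, the orbit of $x'$ is followed on $[0,\tau(R)]$ with error $\omega/4$. Given $x_0$, let $t_k'$ be the corresponding times. Choose $0=r_0\le\dots\le r_{N+1}=R$ with $\tau(r_k)=t_k'$, and put $t_k=\sigma(r_k)$. The triangle inequality gives (4.1) for the orbit of $x$. □

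**Corollary 4.1.** *Let two orbitally nonexpansive semigroups $\{S(t)\}$ and $\{S'(t)\}$ on $C$ have the same generator, and suppose that each has a dense set of tame points. Then they have the same orbits, in the following sense. For every $x\in C$, there are continuous nondecreasing $\sigma,\tau:[0,\infty)\to[0,\infty)$ with*
$$\sigma(r)+\tau(r)=r,\qquad S(\sigma(r))x=S'(\tau(r))x\qquad\forall r\ge0.$$
*If $\sigma$ or $\tau$ is bounded, the corresponding orbit is constant from time $\sup\sigma$ or $\sup\tau$ on.*

*Proof.* The two semigroups have the same set $F$ and the same resolvents. Apply Theorem 4.1 to both, with $T=n$, $\omega=1/n$ and a common $\delta$. Join the resulting points $(t_k,t'_k)$ by segments, until one of the two lists ends. Along this monotone path, $\|S(s)x-S'(t)x\|\le2/n$.

Parametrized by $r=s+t$, the path is Lipschitz, uniformly in $n$, and it is defined at least on $[0,n]$. The Arzelà–Ascoli theorem yields $\sigma$ and $\tau$. If $\tau$ is bounded, then $S(t)x\to S'(\sup\tau)x$ as $t\to\infty$. The limit of a convergent orbit is fixed, so this point lies in $F$. The case of bounded $\sigma$ is symmetric. □

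In finite dimensions, tameness is automatic. The next lemma is the inductive step of the proof.

**Lemma 4.2.** *Let $H=\mathbb R^d$ with $d\ge1$, and let $C$ have nonempty interior. Then $Ax\ne\emptyset$ for every $x\in C$. Moreover, there is a closed convex set $K$ with $F\subset K\subset C$ such that:*

(i) *for each $x\in C\setminus K$, there is $q\in C$ with $\langle v,x-q\rangle>0$ for all $v\in Ax$;*

(ii) *$\langle v,x-z\rangle\ge0$ for all $x\in C\setminus K$, $v\in Ax$ and $z\in K$;*

(iii) *every arc in $C\setminus K$ is rectifiable, and $K$ is invariant under $\Gamma$;*

(iv) *either $K=F$ or $\dim K<d$.*

*Proof.* If $x\notin F$, the vectors $(x-J_\delta x)/\delta\in AJ_\delta x$ have norm one for small $\delta$. By Lemma 3.1, their cluster points as $\delta\to0$ lie in $Ax$. If $x\in F$, then $0\in Ax$.

For $x\in C$, put
$$E(x)=\{p\in C:\ x\in\Pi(p,v)\text{ for some }v\in Ap\}.$$
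Let $K$ be the set of all $x\in C$ for which $E(x)$ is contained in a hyperplane. By (G2), $F\subset K$.

*Step 1: local structure outside $K$.* Let $x\in C\setminus K$. Choose affinely independent $p_0,\dots,p_d$ and $v_i\in Ap_i$ such that
$$x\in U:=\bigcap_{i=0}^d\Pi(p_i,v_i).$$
The set $U$ is relatively open and disjoint from $K$. In particular, $K$ is closed.

Let $\Sigma$ be the interior of the simplex with vertices $p_i$. If $x'\in U$ and $v'\in Ax'$, then $v'\ne0$, and quasimonotonicity gives $\langle v',x'-p_i\rangle\ge0$ for all $i$. Therefore
$$\langle v',x'-q\rangle>0\qquad\forall x'\in U,\ v'\in Ax',\ q\in\Sigma.\tag{4.4}$$
This proves (i). By (G1), every arc in $U$ approaches all $p_i$, and hence all points of $\Sigma$. It is rectifiable by Lemma 2.3. By compactness, every arc in $C\setminus K$ is rectifiable.

*Step 2: convexity and* (ii). Keep $x$, $U$ and $\Sigma$ as above. We claim that $E(z)$ has nonempty interior in each of two cases: $z=x$, or $z\in\Pi(x,v)$ for some $v\in Ax$. Consider the points
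$$x'=(1-\alpha-\beta)x+\alpha z+\beta q,\qquad q\in\Sigma.$$
Choose $\alpha>0$ small, and then $\beta>0$ small, so that all these points lie in $U$ and, in the second case, also in $\Pi(x,v)$. They form an open subset of $\mathbb R^d$. For $v'\in Ax'$, (4.4) gives
$$(1-\alpha-\beta)\langle v',x-x'\rangle+\alpha\langle v',z-x'\rangle=\beta\langle v',x'-q\rangle>0.$$
In the first case, this says that $\langle v',z-x'\rangle>0$. In the second case, $\langle v',x-x'\rangle\le0$ by quasimonotonicity, and the same conclusion follows. Thus $x'\in E(z)$, which proves the claim.

The second case gives (ii). The first shows that $K$ consists exactly of the points $z$ for which $E(z)$ has empty interior. If $z$ lies between $z_1,z_2\in K$, then $E(z)\subset E(z_1)\cup E(z_2)$ is contained in two hyperplanes. Hence $K$ is convex.

*Step 3: invariance.* Let $\gamma$ be the arclength parametrization of an arc in $C\setminus K$. By Lemma 3.2, $-\gamma'\in A\gamma$ almost everywhere. By (ii), $\gamma$ approaches every point of $K$.

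Suppose that an orbit $y$ starts in $K$ and $y(t)\notin K$. Let $s<t$ be the last earlier time with $y(s)\in K$. Then $\|y(\cdot)-y(s)\|$ is nonincreasing on $(s,t]$ and tends to zero at $s$. This is impossible, and (iii) follows.

*Step 4: the dimension drops.* Suppose that $\dim K=d$. Every $z_0\in K$ is then a vertex of a $d$-simplex with vertices $z_0,\dots,z_d\in K$. Let $p$ be an interior point of this simplex outside $\bigcup_iE(z_i)$, and take $v\in Ap$. Then $\langle v,z_i-p\rangle\le0$ for all $i$, so $v=0$ and $p\in F$. Such points $p$ are dense in the simplex. Hence $z_0\in F$, and $K=F$. □

**Theorem 4.2.** *Suppose that $\dim C=d<\infty$. There are closed convex invariant sets*
$$C=K_0\supset K_1\supset\dots\supset K_m=F,\qquad m\le d,$$
*where $F$ may be empty, and operators $B_i$ on $K_i$ for $0\le i<m$, with the following properties.*

(a) *$B_i$ is quasimonotone, and it has a closed graph and nonempty convex values in the unit ball. Moreover,*
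$$K_{i+1}=VI(K_i,B_i),$$
*and every point of $K_{i+1}$ is a Minty solution of $B_i$.*

(b) *Every arc in $K_i\setminus K_{i+1}$ is rectifiable, and its arclength parametrization satisfies $-\gamma'\in A\gamma\cap B_i\gamma$ almost everywhere. In particular, every orbit is locally rectifiable outside at most $d$ times.*

(c) *Every point is tame. Hence Algorithm 3.1 recovers all orbits, and $A$ determines them in the sense of Corollary 4.1.*

(d) *If $H=\mathbb R^d$, there are a Lebesgue null set $N\subset C\setminus F$ and a pseudomonotone mapping $B:C\setminus N\to H$ such that $B=0$ on $F$ and $Ax=\{\lambda Bx:\lambda>0\}$ for $x\in C\setminus(F\cup N)$.*

*Proof.* Suppose that $K_i\ne F$ has been constructed. An invariant singleton is a fixed point, so $\dim K_i\ge1$. The restriction of $\Gamma$ to $K_i$ is orbitally nonexpansive and has fixed point set $F$. Regard the affine hull of $K_i$ as the ambient space, and let $A_i$ be the generator of this restriction. Let $K_{i+1}$ be the set given by Lemma 4.2. By part (iv) of that lemma, the process ends with $m\le d$.

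In the same ambient space, define
$$B_ix=\begin{cases}\mathrm{conv}\{g\in A_ix:\|g\|=1\},&x\in K_i\setminus K_{i+1},\\ \{v:\|v\|\le1,\ \langle v,z-x\rangle\le0\ \ \forall z\in K_{i+1}\},&x\in K_{i+1}.\end{cases}$$

(a) The graph is closed over $K_i\setminus K_{i+1}$, by Lemma 3.1 and Carathéodory's theorem. By Lemma 4.2(ii) and the definition,
$$\langle v,x-z\rangle\ge0\qquad\forall x\in K_i,\ v\in B_ix,\ z\in K_{i+1}.$$
This shows that the graph is also closed at points of $K_{i+1}$, and that these points are Minty solutions. It also gives quasimonotonicity for pairs with a point in $K_{i+1}$. For all other pairs, quasimonotonicity is inherited from $A_i$.

Finally, $0\in B_ix$ on $K_{i+1}$, and Lemma 4.2(i) shows that no other point solves the variational inequality.

(b) Apply Lemma 4.2(iii), and Lemma 3.2 to both $A$ and $A_i$. Since the sets $K_i$ are invariant, the only exceptional times are the times of first entry into $K_1,\dots,K_m$.

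(c) This follows from (b).

(d) For $e\ne0$, let $N_e$ be the set of all $x$ for which $Ax$ contains unit vectors $g_1,g_2$ with $\langle g_1,e\rangle>0>\langle g_2,e\rangle$. By Lemma 3.1, $N_e$ is a countable union of closed sets. By quasimonotonicity, it meets each line parallel to $e$ in at most one point. Hence it is null, by Fubini's theorem.

Let $N$ be the union of $\partial C$ and the sets $N_e$, for $e$ in a countable dense set, with $F$ removed. For $x\in C\setminus(F\cup N)$, the set $Ax$ contains exactly one unit vector, which we call $Bx$. Put $B=0$ on $F$.

Suppose that $\langle Bx,y-x\rangle\ge0$. If $x\in F$, then $\langle By,y-x\rangle\ge0$ by (G2), and if $y\in F$ this inequality is trivial. Otherwise, $y$ is an interior point of $C$, and $y_\varepsilon=y+\varepsilon Bx\in\Pi(x,Bx)$ for small $\varepsilon>0$. Take unit vectors $g_\varepsilon\in Ay_\varepsilon$. Then $\langle g_\varepsilon,y_\varepsilon-x\rangle\ge0$, and $g_\varepsilon\to By$ by Lemma 3.1. Hence $\langle By,y-x\rangle\ge0$. □

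**Remark 4.1.** That quasimonotone operators have a single direction at most points is a known phenomenon; see [1] for generic results of this type.

## 5. EXAMPLES

The first example only serves to show that Definition 1.1 is natural for problem (1.1). Its mechanism is that of transverse contraction [3, 12, 18].

**Example 5.1.** Let $B:H\to H$ be Lipschitz and pseudomonotone, and let $\Gamma$ be the flow of $\dot x=-Bx$. We check (1.3). For two orbits $x(\cdot)$ and $y(\cdot)$, put
$$\psi(s,t)=\langle By(t),x(s)-y(t)\rangle,\qquad\Phi(s,t)=\tfrac12\|x(s)-y(t)\|^2.$$
Then $\partial_t\Phi=\psi$, and $\partial_s\Phi\le0$ wherever $\psi>0$.

For fixed $t$ and $c>0$, we cannot have $\psi(s,t)>c$ for all large $s$. Otherwise $x(\cdot)$ is bounded, and $\langle Bw,x(s)-w\rangle>0$ for those $s$ and all $w$ in a small ball around $y(t)$. From then on, the orbit approaches every such $w$. By Lemma 2.3, it converges, and its limit $z$ is a zero of $B$. Pseudomonotonicity gives $\langle By(t),z-y(t)\rangle\le0$, a contradiction.

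Now advance $s$ until $\psi\le c$, then advance $t$ until $\psi=2c$, and repeat until $t$ has increased by one. The total increase of $\Phi$ is at most $2c$. Thus $x(s)$ stays bounded, so $\psi$ is uniformly Lipschitz in $t$, and finitely many moves suffice.

Exchange the roles of the two orbits and continue alternately, using constants $c$ with a small sum. This proves (1.3). By Lemma 3.2 and Definition 3.1, $Bx\in Ax$ for all $x$.

The exceptional times in Theorem 4.2 do occur.

**Example 5.2.** Let $C=H=\mathbb C\times\mathbb R$. Let $T(r)$ be the flow of $\dot w=-iw-|w|^2w$, which is nonexpansive. For $w\ne0$, we have $|T(r)w|=(|w|^{-2}+2r)^{-1/2}$, so this orbit spirals to the origin with infinite length. Define
$$S(t)(w,z)=\begin{cases}(T(r)w,z),\ \text{ where }|T(r)w|=|w|-t,&t<|w|,\\(0,\ z-t+|w|),&t\ge|w|.\end{cases}$$
This is a semigroup. To obtain (1.3), first run two orbits with the common clock $r\in[0,\infty]$, and then let both slide along the axis at unit speed. Every orbit that starts off the axis has infinite length before time $|w|$, and it keeps moving afterwards.

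The last example shows that the assumptions of Theorems 4.1 and 4.2 cannot be dropped. It adds a drift, proportional to the quadratic variation, to the classical Wiener spiral.

**Example 5.3.** Let $H=L^2(0,1)\times\mathbb R$, $C=L^2(0,1)\times[-1,1]$ and $c\in[0,\frac12]$. For $r\in[0,1]$, put $m_f(r)=\int_0^rf^2$ and
$$U_c(r)(f,z)=\big(f\mathbf 1_{(r,1)},\ ze^{-c\,m_f(r)}\big).$$
Define
$$S_c(t)(f,z)=U_c(r)(f,z),\qquad\text{where }m_f(r)=\min\{t,\|f\|^2\}.$$
The value does not depend on the choice of $r$. The semigroup law follows from $U_c(r')U_c(r)=U_c(r')$ for $r\le r'$ and the additivity of the integral. For every $c$, we have $F=\{0\}\times[-1,1]$.

*Each $U_c(r)$ is nonexpansive.* On the convex set $L^2(0,r)\times[-1,1]$, consider the function $(f,z)\mapsto ze^{-c\mu}$, where $\mu=\|f\|^2$. The squared norm of its gradient is
$$e^{-2c\mu}(1+4c^2z^2\mu)\le e^{-2c\mu}(1+2c\mu)\le1.$$
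The function is thus $1$-Lipschitz. Adding the unchanged component in $L^2(r,1)$ proves the assertion.

*Each $S_c$ is an orbitally nonexpansive semigroup.* Orbits satisfy
$$\|S_c(t)x-S_c(s)x\|^2\le|t-s|+c^2|t-s|^2.\tag{5.1}$$
Let $x=(f,z)$ and $x'=(f',z')$. If $m_{f'}(r)=\min\{t',\|f'\|^2\}$, then
$$\|S_c(t')x'-S_c(m_f(r))x\|\le\|x'-x\|,\qquad|m_f(r)-m_{f'}(r)|\le\|f^2-f'^2\|_{L^1}.$$
Together with (5.1), this gives joint continuity. Inequality (1.3) holds with $\varepsilon=0$ for $\sigma=m_f$ and $\tau=m_{f'}$ on $[0,1]$, both continued with slope one.

*No nonconstant arc is rectifiable.* For $s<t\le\|f\|^2$, the first components of $S_c(s)x$ and $S_c(t)x$ are at distance $\sqrt{t-s}$. Every nonconstant arc therefore has infinite length. By (5.1), its quadratic variation is finite and positive.

*The generator does not depend on $c$.* Put $C_r=L^2(r,1)\times[-1,1]$, where functions are extended by zero. Then $C_0=C$ and $C_1=F$. Given $x\in H$ and $\delta>0$ with $\delta\ge\mathrm{dist}(x,C)$, choose $r$ by continuity so that $p=P_{C_r}x$ satisfies
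$$\|x-p\|=\min\{\delta,\mathrm{dist}(x,F)\}.$$
The set $\Pi(p,x-p)$ does not meet $C_r$, which contains $F$. Hence an arc in $\Pi(p,x-p)$ that starts at $w$ ends at $U_c(r')w$ for some $r'<r$. Since $U_c(r')p=p$, we obtain $\|U_c(r')w-p\|\le\|w-p\|$.

Thus $J_\delta x=P_{C_r}x$ for every $c$. By Corollary 3.1(iii), all the semigroups $S_c$ have the same generator.

*The orbits depend on $c$.* For $f\ne0$, the orbit of $(f,1)$ ends at the fixed point $(0,e^{-c\|f\|^2})$. These points are different for different $c$. The iterates of Algorithm 3.1 keep their second component equal to $1$, so they do not recover this orbit when $c>0$.

## 6. CONCLUSIONS

We constructed a generator for every jointly continuous semigroup on a closed convex subset of a Hilbert space that is nonexpansive up to a change of time. In finite dimensions, the generator determines the orbits, and the fixed point problem is a finite chain of variational inequalities with quasimonotone operators. In infinite dimensions, its resolvents still exist and recover the orbits of zero quadratic variation, but they cannot detect a drift of the kind in Example 5.3.

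Two questions remain open here. We have not characterized the maximal operators with property (Q) that arise as generators. We also do not know whether one bounded orbit implies $F\ne\emptyset$ when $C$ is unbounded and infinite-dimensional.
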